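# Learning Concave Dynamic Programs from an Arbitrary Finite Class of Value Functions

Claude

*Autonomous unpublished manuscript*

*Subject classifications:* dynamic programming: approximation, sample complexity; inventory/production: multi-item, pricing

*Area of review:* stochastic models

## 1. Abstract

We study finite-horizon concave dynamic programs, such as joint pricing and inventory control for many products, whose profits and transitions are seen only through noisy samples. We assume independent noise and bounded, Lipschitz data. We are given a finite class $\Theta$ of candidate concave value functions, the best of which has total uniform error $\varepsilon^*$.

With a simulator, $\tilde O(n^{10}T^3M^2\log|\Theta|/\delta^2)$ samples suffice to find a randomized policy within $\varepsilon^*+\delta$ of optimal. Here $n$ is the dimension of the decision vector, $T$ is the horizon, and $M$ bounds the values. The class needs no linear structure and no closure under the Bellman operator. The factor $\log|\Theta|/\delta^2$ is optimal up to logarithms.

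Without a simulator, $\tilde O(K^{3/4})$ regret over $K$ seasons, beyond $K\varepsilon^*$, is attainable when every feasible set contains a known cube of fixed size. When that condition is dropped, the number of seasons required can be exponential in $T$, even if $\varepsilon^*=0$. All bounds concern samples, not running time.

## 2. Introduction

A seller who manages many substitutable products faces two difficulties. The effect of prices on demands is unknown, and the dynamic program has too many states to tabulate. The usual remedy is to choose a family of approximate value functions and fit it to data. It is natural to hope that a family containing a good approximation leads to a good policy, from about as much data as a regression over the family would need.

In this paper, we prove that this is so for concave dynamic programs with a simulator. We also show that a simulator cannot be dispensed with in general, and we give a condition, natural for inventory systems, under which it can.

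Our starting point is the black-box model of Truong and Roundy. They observe only noisy function values and assume concavity and Lipschitz continuity. For one product with a set $X$ of inventory levels, their pricing algorithm uses $\tilde O(|X|T^5/\delta^2)$ samples. When the price is fixed, the optimal policy has a short description, and they replace $|X|$ by logarithmic factors. With many products, $|X|$ is exponentially large. We therefore ask whether a short description of the value function is always enough to remove it.

Sample bounds for inventory problems include those of Levi et al. (2007), Cheung and Simchi-Levi (2019), and Qin et al. (2026). Qin et al. (2022) add pricing, with demand functions that are generalized linear or are combinations of known candidates. These bounds are for a single product.

General methods for multistage problems are exponential in either the horizon or the dimension. The bound of Swamy and Shmoys (2005) for sample average approximation is of the first kind. The bound of Leclère (2026) for stochastic dual dynamic programming is of the second. For Lipschitz problems, Belomestny (2026) shows that an exponent of the order of the smaller of the two is unavoidable.

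In reinforcement learning, the assumption $\varepsilon^*=0$ is called realizability. By itself it does not give polynomial bounds (Krishnamurthy et al. 2016), even for linear classes with a simulator (Weisz et al. 2021). Positive results add further conditions:

- Munos and Szepesvári (2008) need approximate closure under the Bellman operator and a sampling distribution with good coverage.
- De Farias and Van Roy (2004) sample from a distribution defined by the optimal policy.
- Jiang et al. (2017) need low Bellman rank.
- Mhammedi et al. (2024) need one distribution that covers the states visited by all policies.

We use none of these conditions. Our main idea is to combine the candidates by averaging their hypographs rather than their values. A decision of the resulting policy splits into one virtual decision per candidate. If the policy is poor, then a good candidate scores above average at its own virtual decisions. This holds along the policy's own trajectory, so the optimal trajectory never has to be found by exploration. A new subroutine estimates all of the scores well enough from logarithmically many samples.

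Section 3 gives the model, and Section 4 develops the subroutine. Section 5 proves the main theorem and a matching lower bound. Sections 6 and 7 give the positive and negative results without a simulator. Section 8 concludes.

## 3. The Model

There are $T$ periods and a fixed initial state $x_1$. In period $t$, the seller observes $x_t$ and chooses $z_t\in Z=[0,1]^n$. She earns a known amount $c_t(x_t,z_t)$, where the value $-\infty$ marks an infeasible decision. She then earns $f_t(z_t,\xi_t)$ and moves to $x_{t+1}=g_t(z_t,\xi_t)$. The variables $\xi_t$ are independent. Their distributions and the functions $f_t,g_t$ are unknown. The optimality equations are

$$V_t(z)=E\big[f_t(z,\xi_t)+v_{t+1}(g_t(z,\xi_t))\big],\qquad v_t(x)=\sup_{z\in Z}\,[c_t(x,z)+V_t(z)],\qquad v_{T+1}=0 .$$

We write $J(\pi)$ for the expected total profit of a policy $\pi$. A *simulator call* at $(t,z)$ returns $f_t(z,\xi_t)$ and $g_t(z,\xi_t)$ for a fresh, unobserved $\xi_t$. Each call counts as one sample. All functions and selections are taken to be measurable.

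**Assumption 1.** Each $c_t(x,\cdot)$ is concave, upper semicontinuous, and finite somewhere. Each $E f_t(\cdot,\xi_t)$ is concave. For every $t<T$ and $\xi$, the function $(z,z')\mapsto c_{t+1}(g_t(z,\xi),z')$ is concave.

**Example (pricing and inventory control).** Let $z=(y,r)$ consist of scaled order-up-to levels and prices for several products. Let $g_t=y-D_t(r,\xi_t)$, with $D_t\ge0$. Let $c_t=0$ if $y\ge x$, and $c_t=-\infty$ otherwise. Assumption 1 holds if the expected profit is concave and each product's demand is concave in $r$ for each $\xi_t$. This is the multi-product form of Truong and Roundy's model.

When $g_t$ is affine in $z$, any jointly concave $c_{t+1}$ satisfies the last condition. This covers shared capacities and lead times. A part of the state that the seller cannot change is copied into $z$ by an equality constraint.

We are given a finite set $\Theta$ of *candidates*, with $|\Theta|\ge2$. Each candidate $\theta$ specifies concave functions $U^\theta_1,\dots,U^\theta_T$ on $Z$. Define

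$$\operatorname{err}(\theta)=\sum_{t=1}^T\Big[\sup_Z(U_t^\theta-V_t)+\sup_Z(V_t-U_t^\theta)\Big],\qquad \varepsilon^*=\min_\theta\operatorname{err}(\theta).$$

The number $\operatorname{err}(\theta)$ is the classical bound on the loss of the greedy policy for $\theta$ (compare Singh and Yee 1994). Thus $\varepsilon^*$ is the guarantee we would have if we were told the best candidate.

Let $\Delta$ be the set of probability vectors on $\Theta$, with vertices $e_\theta$. For $q\in\Delta$, define the *Minkowski average*

$$U_t^q(z)=\max\Big\{\sum_\theta q_\theta U_t^\theta(z^\theta)\;:\;z^\theta\in Z,\ \sum_\theta q_\theta z^\theta=z\Big\}.\tag{1}$$

We call a maximizer $(z^\theta)$ a *split* of $z$. The points $z^\theta$ need not be feasible in the current state. Operation (1) is a weighted supremal convolution, and it averages Fenchel conjugates (Rockafellar 1970). Leclère et al. (2020) use conjugate value functions to compute bounds in multistage programs.

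With $u^q_{T+1}=0$, let

$$u_t^q(x)=\max_z\,[c_t(x,z)+U_t^q(z)],\qquad G_t^q(z,\xi)=f_t(z,\xi)+u^q_{t+1}(g_t(z,\xi)),\qquad B_t^q(z)=E\,G_t^q(z,\xi_t).$$

The policy $\pi^q$ chooses a maximizer in the definition of $u_t^q$. A superscript $\theta$ stands for $q=e_\theta$. One call at $(t,z)$ reveals $G_t^q(z,\xi_t)$ for every $q$.

**Assumption 2.** There are known constants $M,L>0$ such that $|f_t|$, $|U_t^\theta|$, and the finite values of $|c_t|$ are at most $M/3$, and every $U_t^\theta$ and $B_t^q$ is $L$-Lipschitz in the $\ell_1$ norm.

In particular, $|u_t^q|\le M$ and $|G_t^q|\le M$.

**Lemma 1.** *The functions $U_t^q(z)$ and $B_t^q(z)$ are jointly concave in $(q,z)$, and $u_t^q(x)$ is concave in $q$. If the candidates are $L_0$-Lipschitz, so is $U_t^q$.*

Proofs not given in the text are in the Appendix.

In the Example, suppose that the expected profit and the demand curves are $\kappa$-Lipschitz and the candidates are $L_0$-Lipschitz. Lemma 1 then allows $L=\kappa+(1+\kappa)L_0$.

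Concavity of the candidates is a mild requirement. If $V_t$ is $L_0$-Lipschitz and $|h-V_t|\le\varepsilon$, the least concave $L_0$-Lipschitz majorant of $h$ lies between $h$ and $V_t+\varepsilon$. Hence any family with $N$ bounded parameters that is Lipschitz in those parameters, such as a neural network, can be discretized into a class with $\log|\Theta|=\tilde O(N)$.

## 4. Scoring Many Points with Few Samples: the Envelope Subroutine

This section treats a single period. Let $B(q,z)=E\,G(q,z,\xi)$ be concave on $\Delta\times Z$ and $L$-Lipschitz in $z$, with $|G|\le M$. A call at $z$ reveals $G(\cdot,z,\xi)$. We would like to know $B(e_\theta,z^\theta)$ for every $\theta$, but we cannot afford a call for each. It will be enough to overestimate every value, provided that the weighted average of the estimates still obeys Jensen's inequality.

The one-point gradient estimate of Flaxman et al. (2005) has magnitude inversely proportional to its bias, which would lead to $\delta^{-4}$ samples. We use instead the extrapolation idea behind the kernel method of Bubeck et al. (2021) and the surrogate of Lattimore and György (2021). Our points and weights are arbitrary, so we first divide them into groups without outliers, following Dunagan and Vempala (2004). In each group we build a small cube on which extrapolation is valid.

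**Envelope Subroutine**

**Input:** Positive weights $w\in\Delta$, points $z^\theta\in Z$ with weighted mean $\bar z$, and a tolerance $\eta\in(0,M]$.

**Parameters:**
$$\tau=\min\Big\{\frac12,\frac{\eta}{4nL}\Big\},\qquad \beta=2n\log(1+\tau^{-2}),\qquad \sigma=\frac1{4n^{3/2}\beta},\qquad\lambda=2\sigma^2,\qquad Q=[-\sigma,\sigma]^n .$$

**Output:** Random numbers $\hat B_\theta$, with $|\hat B_\theta|\le 9M/\lambda$, such that

$$E\hat B_\theta\ge B(e_\theta,z^\theta)-\eta\ \text{ for all }\theta,\qquad \sum_\theta w_\theta E\hat B_\theta\le B(w,\bar z)+\eta.\tag{2}$$

**Subroutine:**

1. Set $\hat z^\theta=(1-2\tau)z^\theta+\tau\mathbf 1$ and $R=\Theta$.

2. While $w(R)>\eta/(4M)$, form a group as follows. Start with $S=R$. Let $\bar z_S$ be the weighted mean of the points $\hat z^\theta$, $\theta\in S$, and let
$$\Sigma_S=\tau^2I+\sum_{\theta\in S}\frac{w_\theta}{w(R)}(\hat z^\theta-\bar z_S)(\hat z^\theta-\bar z_S)^\top .$$
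As long as some $\theta\in S$ has $\|\Sigma_S^{-1/2}(\hat z^\theta-\bar z_S)\|_2^2>\beta$, delete it from $S$ and recompute. Then declare $S$ a group and remove it from $R$.

3. For each group $S$, let $\nu$ be $w$ conditioned on $S$. Set
$$\Sigma=\tau^2I+\operatorname{Cov}_\nu(\hat z^\theta),\qquad A=\frac{\Sigma^{1/2}}{2\sqrt{n\beta}},\qquad a^\theta=A^{-1}(\hat z^\theta-\bar z_S),$$
$$z(a)=\bar z_S+Aa,\qquad q_\theta(a)=\nu_\theta\Big(1+\frac{a\cdot a^\theta}{4n\beta}\Big).$$
Draw $a$ uniformly from $(1+1/n)Q$. Make one call at $z(a)$, and write $G(\cdot)$ for the result. For $\theta\in S$, put $a'=(a-\lambda a^\theta)/(1-\lambda)$ and
$$\hat B_\theta=\frac{(1+1/n)^n}{\lambda}\left[\frac{\mathbf 1\{a'\in Q\}}{(1-\lambda)^n}\,G\big((1-\lambda)q(a')+\lambda e_\theta\big)-(1-\lambda)\mathbf 1\{a\in Q\}\,G(q(a))\right].$$

4. Set $\hat B_\theta=M$ for the candidates left in $R$.

The analysis rests on three lemmas.

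**Lemma 2.** *Each group has at least half the weight of the set $R$ from which it is formed.*

**Lemma 3.** *Fix a group and write $\zeta(a)=(q(a),z(a))$. Let $\theta\sim\nu$ and $Y=\hat z^\theta+\tau\omega$, where $\omega$ is independent and uniform on $\{\pm1\}^n$. These variables can be coupled with a vector $\chi$, uniform on $\{\pm1\}^n$, so that $E[(e_\theta,Y)\mid\chi]=\zeta(\chi)$. Moreover, $\zeta$ maps $[-1,1]^n$ into $\Delta\times Z$, and $\lambda\|a^\theta\|_\infty\le\sigma/n$ for $\theta\in S$.*

**Lemma 4.** *Let $X$ and $\chi$ be independent and uniform on $Q$ and $\{\pm1\}^n$. Then $Eh((1-\lambda)X+\lambda\chi)\le Eh(X)$ for every concave $h$ on $[-1,1]^n$.*

**Theorem 1.** *The Envelope Subroutine returns the stated output using at most $\lceil\log_2(4M/\eta)\rceil$ calls.*

**Proof.** Lemma 2 bounds the number of groups. The bound on $|\hat B_\theta|$ follows from $(1+1/n)^n<3$ and $(1-\lambda)^{-n}\le2$.

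Fix a group, and let $X$ be uniform on $Q$ and independent of $(\theta,Y,\chi)$. By Lemma 3, the cube $(1-\lambda)Q+\lambda a^\theta$ lies in $(1+1/n)Q$. Also $z(a)=(1-\lambda)z(a')+\lambda\hat z^\theta$. For fixed $\theta$, a change of variables therefore gives

$$\lambda E\hat B_\theta=EB\big((1-\lambda)\zeta(X)+\lambda(e_\theta,\hat z^\theta)\big)-(1-\lambda)EB(\zeta(X)).\tag{3}$$

By concavity, $E\hat B_\theta\ge B(e_\theta,\hat z^\theta)\ge B(e_\theta,z^\theta)-nL\tau$. This proves the first part of (2), which is trivial for the candidates in Step 4.

Now average the first term of (3) over $\theta\sim\nu$. Replacing $\hat z^\theta$ by $Y$ changes it by at most $\lambda nL\tau$. Jensen's inequality given $(X,\chi)$, followed by Lemma 4, yields

$$EB\big((1-\lambda)\zeta(X)+\lambda(e_\theta,Y)\big)\le EB\big(\zeta((1-\lambda)X+\lambda\chi)\big)\le EB(\zeta(X)).$$

Hence
$$\sum_\theta\nu_\theta E\hat B_\theta\le EB(\zeta(X))+nL\tau\le B(\nu,\bar z_S)+nL\tau .$$
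The final set $R$, if nonempty, satisfies the same bound with $2M$ in place of $nL\tau$. Weight these bounds by the masses of the sets and use concavity once more:
$$\sum_\theta w_\theta E\hat B_\theta\le B\Big(w,\sum_\theta w_\theta\hat z^\theta\Big)+nL\tau+\frac\eta2\le B(w,\bar z)+\eta.\qquad\square$$

## 5. Multi-Period Control with a Simulator

For any points $z_1^\theta,\dots,z_T^\theta\in Z$, define the *score* of $\theta$ as

$$\Phi_\theta=u_1^\theta(x_1)+\sum_{t=1}^T\big[B_t^\theta(z_t^\theta)-U_t^\theta(z_t^\theta)\big].\tag{4}$$

This is the profit that $\theta$ predicts, corrected by its Bellman residuals at those points.

**Lemma 5.** *For every choice of points, $\Phi_\theta\ge v_1(x_1)-\operatorname{err}(\theta)$. If $z_1,\dots,z_T$ are the decisions of $\pi^w$, then*
$$J(\pi^w)=u_1^w(x_1)+E\sum_t\big[B_t^w(z_t)-U_t^w(z_t)\big].\tag{5}$$

**Proof.** Let $\varepsilon_t^+=\sup(U_t^\theta-V_t)$, $\varepsilon_t^-=\sup(V_t-U_t^\theta)$, and $\varepsilon^-_{T+1}=0$. Then $u_t^\theta\ge v_t-\varepsilon_t^-$, so $B_t^\theta-U_t^\theta\ge-\varepsilon_{t+1}^--\varepsilon_t^+$. Summing gives the first claim. For (5), substitute $U_t^w(z_t)=u_t^w(x_t)-c_t(x_t,z_t)$ and telescope. □

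Suppose now that $(z_t^\theta)$ is a split of $z_t$. By (1), (5) and Lemma 1, $E\sum_\theta w_\theta\Phi_\theta\le J(\pi^w)$. Thus the best candidate scores above average whenever $\pi^w$ loses more than $\varepsilon^*$.

We exploit this with exponential weights. Start with uniform $w^1$. Given scores $\hat\Phi^k\in[-b,b]^\Theta$ in rounds $k=1,\dots,K$, set
$$w_\theta^{k+1}\propto w_\theta^k\exp\Big(b^{-1}\sqrt{2\log|\Theta|/K}\;\hat\Phi_\theta^k\Big).\tag{6}$$
For every sequence of scores and every $\theta$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2),
$$\sum_{k=1}^K\big(\hat\Phi_\theta^k-w^k\cdot\hat\Phi^k\big)\le b\sqrt{2K\log|\Theta|}.\tag{7}$$

**Minkowski Weights (MW) Algorithm**

**Input:** An error bound $\delta\in(0,M]$ and a failure probability $p\in(0,1)$.

**Output:** The policy $\hat\pi$ that draws $k$ uniformly from $\{1,\dots,K\}$ and then follows $\pi^{w^k}$.

**Algorithm:** Set $\eta=\delta/(4T)$, $b=11TM/\lambda$, and $K=\lceil72b^2\delta^{-2}\log(|\Theta|/p)\rceil$. In round $k$, with $w=w^k$:

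1. Simulate one trajectory of $\pi^w$, and compute a split $(z_t^\theta)$ of each decision $z_t$.
2. For each $t$, run the Envelope Subroutine on $B_t^q(z)$, the weights $w$ and this split. Call the output $\hat B_{t,\theta}$.
3. Apply (6) with $\hat\Phi^k_\theta=u_1^\theta(x_1)+\sum_t[\hat B_{t,\theta}-U_t^\theta(z_t^\theta)]$.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-p$,*
$$J(\hat\pi)\ge v_1(x_1)-\varepsilon^*-\delta .$$
*The number of simulator calls is*
$$O\left(\frac{n^{10}T^3M^2}{\delta^2}\,\log\frac{|\Theta|}{p}\,\log^5\Big(2+\frac{nT(L+M)}{\delta}\Big)\right).$$

**Proof.** The scores lie in $[-b,b]$. Let $\theta$ attain $\varepsilon^*$, and let $D_k=\hat\Phi^k_\theta-w^k\cdot\hat\Phi^k$. Write $E_k$ for expectation given the earlier rounds.

By (2) and Lemma 5, $E_k\hat\Phi_\theta^k\ge v_1(x_1)-\varepsilon^*-T\eta$. By (1), (2), (5) and the concavity of $u_1^q(x_1)$, we have $E_k[w^k\cdot\hat\Phi^k]\le J(\pi^{w^k})+T\eta$. Therefore
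$$v_1(x_1)-\varepsilon^*-J(\hat\pi)\le\frac\delta2+\frac1K\sum_kE_kD_k .$$

Since $|D_k|\le2b$, the Azuma–Hoeffding inequality gives $\sum_k(E_kD_k-D_k)\le2b\sqrt{2K\log(1/p)}$ with probability at least $1-p$. With (7), the last term above is then at most $3b\sqrt{2\log(|\Theta|/p)/K}\le\delta/2$.

Each round makes at most $T(1+\lceil\log_2(4M/\eta)\rceil)$ calls, and $1/\lambda=32n^5\log^2(1+\tau^{-2})$. □

In the Example, suppose that demand is observed and that profit is a known function of stock, prices and demand. One observation of $D_t(r,\xi_t)$ then answers the call at $(t,y,r)$ for any $y$. In this case Theorem 2 needs only price experiments.

The next result shows that the factor $\log|\Theta|/\delta^2$ is necessary, already when $n$ is of order $\log\log|\Theta|$.

**Theorem 3.** *Let $d\ge1$ and $0<\delta\le1/(100d)$. There is a family of instances of the Example with $d$ products, one price, $T=2$, $M=3$, $L=1$, and a common class with $\log_2|\Theta|=2^d$ and $\varepsilon^*=0$, for which the following holds. Any algorithm that makes at most $N$ calls, and returns a $\delta$-optimal policy with probability at least $3/4$ on each instance, has $N\ge\log_2|\Theta|/(4800\delta^2)$.*

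## 6. Learning without a Simulator: Live Minkowski Weights

We now suppose that the seller learns only by operating the system. Each *season* starts at $x_1$ and lasts $T$ periods. Every decision must be feasible, and she observes only the resulting profits and states. The Envelope Subroutine is no longer available, because it may query infeasible points. A little freedom to perturb decisions takes its place.

**Assumption 3.** There is a known $\rho>0$ with the following property. For every state $x$ reachable in period $t$, a point $o_t(x)$ is known such that $o_t(x)+[-\rho,\rho]^n$ lies in $Z$ and is feasible.

In the Example, this holds if the stock entering a period never exceeds a fraction $1-2\rho$ of that period's storage limit. The seller needs room to overstock, but she never needs to dispose of stock.

For $s\in\mathbb R^n$, define
$$C_t(x,s)=\max_z\,[c_t(x,z)+s\cdot z],\qquad H_t^q(s)=\sum_\theta q_\theta\max_z\,[U_t^\theta(z)-s\cdot z].$$

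**Lemma 6.** *For all $q,x,s$, we have $u_t^q(x)\le C_t(x,s)+H_t^q(s)$. For positive $w$ and each $x$, equality holds at $q=w$ for some $s\in[-L,L]^n$, called a shadow price. In any split of the decision of $\pi^w$ at $x$, each $z^\theta$ maximizes $U_t^\theta(z)-s\cdot z$.*

**Live Minkowski Weights (LMW) Algorithm**

**Input:** A number of seasons $K\ge16\log|\Theta|$.

**Algorithm:** Set $\tau=(\log|\Theta|/K)^{1/4}$, $\mu=2\log(1/\tau)$, and $b=nT(L+\mu M/(\tau\rho))$. In season $k$, with $w=w^k$, do the following in each period $t$.

1. Compute the decision $z_t$ of $\pi^w$ at $x_t$, a split $(z_t^\theta)$, and a shadow price $s_t$.
2. Draw $a_t\in[-1,1]^n$ with density proportional to $e^{-\mu\|a\|_1}$. Implement the feasible decision
$$\tilde z_t=(1-\tau)z_t+\tau(o_t(x_t)+\rho a_t).$$
3. Observe the outcome, and set $\hat s_t=\dfrac{\mu}{\tau\rho}\,G_t^w(\tilde z_t,\xi_t)\operatorname{sign}(a_t)$, with signs taken coordinatewise.

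At the end of the season, apply (6) with $\hat\Phi_\theta^k=\sum_t(\hat s_t-s_t)\cdot z_t^\theta$.

**Theorem 4.** *Under Assumptions 1–3, the expected total profit of LMW over $K$ seasons is at least*
$$K\big(v_1(x_1)-\varepsilon^*\big)-O\Big(nT\Big(L+\frac{M\log K}{\rho}\Big)K^{3/4}(\log|\Theta|)^{1/4}\Big).$$

**Proof.** Condition on the earlier seasons, and let $\theta$ attain $\varepsilon^*$. Put $h_t=H_t^\theta(s_t)-H_t^w(s_t)$ and $h_{T+1}=0$. Lemma 6 gives
$$u_1^\theta(x_1)\le u_1^w(x_1)+h_1,\qquad U_t^\theta(z_t^\theta)=U_t^w(z_t)+s_t\cdot(z_t^\theta-z_t)+h_t.\tag{8}$$

Since $\tilde z_t$ has a density, it is almost surely an interior point at which $B_t^w$ has a gradient $\nabla_t$. Fix the history through $\tilde z_t$, so that $s_{t+1}$ is a function of $\xi_t$. Holding this function fixed, define
$$\psi(z)=E\big[f_t(z,\xi_t)+C_{t+1}(g_t(z,\xi_t),s_{t+1})+H^w_{t+1}(s_{t+1})\big],$$
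with $\psi=B_T^w$ when $t=T$. By Assumption 1, $\psi$ is concave. By Lemma 6, $\psi\ge B_t^w$, with equality at $\tilde z_t$. Any supergradient of $\psi$ at $\tilde z_t$ is therefore one of $B_t^w$, and so equals $\nabla_t$. Lemma 6 also gives $B_t^\theta\le\psi+Eh_{t+1}$. Hence, conditionally on this history,
$$B_t^\theta(z_t^\theta)\le B_t^w(\tilde z_t)+\nabla_t\cdot(z_t^\theta-\tilde z_t)+Eh_{t+1}.\tag{9}$$

Insert (8) and (9) into (4) and take expectations. The terms $h_t$ cancel. Using Lemma 5 and $|\nabla_t\cdot(z_t-\tilde z_t)|\le nL\tau$, we obtain
$$v_1(x_1)-\varepsilon^*\le u_1^w(x_1)+E\sum_t[B_t^w(\tilde z_t)-U_t^w(z_t)]+E\sum_t(\nabla_t-s_t)\cdot(z_t^\theta-z_t)+TnL\tau.\tag{10}$$

The first two terms telescope to $E\sum_t[c_t(x_t,z_t)+f_t(\tilde z_t,\xi_t)]$. By concavity of $c_t$, this exceeds the season's expected profit by at most $TM\tau$.

Each coordinate of $a_t$ has a density $\varphi$ with $\varphi'(a)=-\mu\operatorname{sign}(a)\varphi(a)$ and $\varphi(\pm1)=\mu/(2(e^\mu-1))$. Integration by parts shows that, given the history before $a_t$ is drawn,
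$$\|E\nabla_t-E\hat s_t\|_\infty\le 2L\varphi(1)\le Le^{-\mu/2}=L\tau .$$
The third term of (10) is thus at most $E[\hat\Phi_\theta^k-w\cdot\hat\Phi^k]+TnL\tau$.

Sum over seasons and use (7). The shortfall from $K(v_1(x_1)-\varepsilon^*)$ is at most $KT\tau(M+2nL)+b\sqrt{2K\log|\Theta|}$, which has the stated order. □

## 7. When a Simulator Is Necessary

Assumption 3 cannot simply be removed.

**Theorem 5.** *There is a constant $c>0$ such that, for every sufficiently large $m$, there is a family of instances with the following properties.*

1. *The instances share the functions $c_t$ and the class $\Theta$. They satisfy Assumptions 1 and 2, and have $\varepsilon^*=0$.*
2. *$T=2m+1$, $n=O(m^2)$, $\log|\Theta|=O(m)$, and $L$ and $M$ are polynomial in $m$.*
3. *For every algorithm that uses at most $e^{cm}$ seasons and no simulator, there is an instance on which its output policy loses at least $1/4$ with probability at least $1-e^{-cm}$.*

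By Theorem 2, polynomially many simulator calls solve these same instances.

The construction is a sequence of $m$ bets with geometrically decreasing stakes. Before each bet the seller tries a key and receives a signal that is linear in the key. The correct key makes the signal reveal the winning bet, while a typical key makes it look like noise. A cap on the winnings makes the optimal value function depend on the instance only through the correct key. Ordinary play gives almost no information about that cap.

The decreasing stakes follow Weisz et al. (2021) and Wang et al. (2021), who do not impose concavity. Hiding information among many random states follows Foster et al. (2022). The signal is a wiretap code in the sense of Wyner (1975), which is what makes it compatible with Assumption 1.

## 8. Conclusion

For bounded, Lipschitz concave dynamic programs with a simulator, any finite class of concave value functions can be used at a sample cost proportional to $\log|\Theta|/\delta^2$, up to logarithms. The guarantee on the policy is within $\delta$ of the classical guarantee for the best candidate. The number of inventory states in Truong and Roundy's bound is thus replaced by the description length of the value functions, times a polynomial in the dimension. Without a simulator, the same assumptions do not suffice, but room to perturb decisions restores polynomial bounds.

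In Theorem 2, one factor of $T$ counts the calls in a round, and two come from the squared range of the scores. The bound $M$ is itself typically of order $T$. The factor $n^{10}$ comes from $\lambda^{-2}$. We have not optimized these powers.

Three limitations remain. The algorithms solve concave programs with about $n|\Theta|$ variables, so they are not efficient for exponentially large classes. We do not know whether the exponent $3/4$ in Theorem 4 is optimal. Finally, the instances of Theorem 5 use equality constraints and lie outside the basic pricing Example.

## Appendix. Technical Proofs

**Proof of Lemma 1.** Take splits $(z^\theta)$ and $(z'^\theta)$ for $(q,z)$ and $(q',z')$. Let $q''=\alpha q+(1-\alpha)q'$, with $\alpha\in[0,1]$. Where $q''_\theta>0$, use the points
$$\frac{\alpha q_\theta z^\theta+(1-\alpha)q'_\theta z'^\theta}{q''_\theta}.$$
Their $q''$-mean is $\alpha z+(1-\alpha)z'$, so concavity of each $U_t^\theta$ gives joint concavity of $U_t^q(z)$. Partial maximization and expectation preserve concavity. With Assumption 1, this gives the claims for $u_t^q$ and $B_t^q$.

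To move the mean of a split from $z$ to $z'$, treat each coordinate separately. If $z_i'>z_i$, move every $z_i^\theta$ the same fraction of the way to $1$. If $z_i'<z_i$, move it in the same manner toward $0$. The weighted $\ell_1$ displacement is $\|z-z'\|_1$, which proves the Lipschitz bound. □

**Proof of Lemma 2.** Suppose $\theta$ is deleted. Put $\alpha=w_\theta/w(R)$ and $v=\hat z^\theta-\bar z_S$. Recentering can only reduce a scatter matrix, so $\Sigma_{S\setminus\theta}\preceq\Sigma_S-\alpha vv^\top$. The determinant is therefore multiplied by at most $1-\alpha v^\top\Sigma_S^{-1}v\le e^{-\alpha\beta}$.

The determinant starts below $(1+\tau^2)^n$ and never falls below $\tau^{2n}$. The total deleted fraction is thus at most $n\log(1+\tau^{-2})/\beta=1/2$. □

**Proof of Lemma 3.** The vector $Y$ lies in $Z$ and has mean $\bar z_S$ and covariance $\Sigma$. Let $W=\Sigma^{-1/2}(Y-\bar z_S)$. Since $\Sigma\succeq\Sigma_S\succeq\tau^2I$, the stopping rule gives $\|W\|_2\le\sqrt\beta+\sqrt n\le2\sqrt\beta$. Hence $\|W\|_1\le2\sqrt{n\beta}$, and
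$$P(\chi\mid\theta,\omega)=2^{-n}\Big(1+\frac{\chi\cdot W}{2\sqrt{n\beta}}\Big)$$
defines a distribution on $\{\pm1\}^n$.

Because $EW=0$, the vector $\chi$ is uniform. The expression in parentheses is therefore the conditional density of $(\theta,\omega)$ given $\chi$. Averaging over $\omega$ gives $E[e_\theta\mid\chi]=q(\chi)$. Since $EWW^\top=I$, we also get $E[Y\mid\chi]=z(\chi)$.

The affine map $\zeta$ thus sends the vertices of $[-1,1]^n$, and hence the whole cube, into $\Delta\times Z$. Finally, $\|a^\theta\|_2\le2\sqrt n\,\beta$, and $2\lambda\sqrt n\,\beta=\sigma/n$. □

**Proof of Lemma 4.** The coordinates are independent, so we may replace them one at a time. It suffices to treat scalars $X$ and $X'=(1-\lambda)X+\lambda\chi$. Both are symmetric about $0$. By the stop-loss criterion for convex order, we need only
$$E(X'-t)^+\ge E(X-t)^+=\frac{(\sigma-t)^2}{4\sigma}\qquad\text{for }0\le t\le\sigma .$$

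Let $s=(1-\lambda)\sigma$. Note that $\sigma\le1/12$, so $\lambda\le s$.

If $t\le s-\lambda$, then $E(X'-t)^+=((s-t)^2+\lambda^2)/(4s)$. This is enough, because $(\sigma-t)^2-(s-t)^2\le2\lambda\sigma^2=\lambda^2$.

Otherwise $r=\sigma-t\le\lambda(1+\sigma)$. The event $\chi=1$ alone contributes
$$\frac{(r+\lambda(1-\sigma))^2}{8s}\ge\frac{r^2}{2\sigma(1+\sigma)^2}\ge\frac{r^2}{4\sigma}.\qquad\square$$

**Proof of Theorem 3.** Let $\eta=10\delta$, and let $\Theta$ consist of all maps $\theta:\{0,1\}^d\to\{0,1\}$. Take $x_1=\mathbf 1$, which forces $y_1=\mathbf 1$. Period 1 has no profit, and its demand is uniform on $\{0,1\}^d$. In period 2 there is no demand, and the profit is $\pm1$ with mean
$$F_\theta(y,r)=\eta r-2\eta\sum_{v\in\{0,1\}^d}\theta(v)\big(r-2\|y-v\|_1\big)^+-4\eta\sum_iy_i .$$

At any point, at most one term of the sum over $v$ is nonzero. The function $F_\theta$ is concave, $1$-Lipschitz, nonincreasing in $y$, and bounded by $1/2$ in absolute value. Candidate $\theta$ consists of the true functions $V_1,V_2$ of instance $\theta$.

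Let $\hat r(v)$ be the expected second-period price of the output policy in state $v$. Its loss is at least $\eta\Lambda$, where
$$\Lambda=2^{-d}\sum_v|\hat r(v)-1+\theta(v)|\in[0,1].$$

Each call depends on at most one bit $\theta(v)$. Flipping that bit changes the distribution of the call by at most $6\eta^2$ in relative entropy. By the chain rule, Pinsker's inequality and Jensen's inequality, the total variation distance between the transcripts under $\theta$ and its $v$-flip averages at most $\sqrt{3\eta^2N/2^d}$ over uniform $\theta$ and $v$.

If $N\le2^d/(48\eta^2)$, this average is at most $1/4$. Pairing each instance with its flip then gives $E\Lambda\ge\frac12(1-\frac14)=\frac38$. A successful algorithm has $E\Lambda\le\frac1{10}+\frac14<\frac38$, a contradiction. □

**Proof of Lemma 6.** For any decision $z$ and its split,
$$c_t(x,z)+U_t^q(z)=[c_t(x,z)+s\cdot z]+\sum_\theta q_\theta[U_t^\theta(z^\theta)-s\cdot z^\theta].\tag{11}$$
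This proves the inequality.

Now take $q=w$. Regard the right side as a function of a feasible $z$, arbitrary points $z^\theta\in Z$, and $s\in[-L,L]^n$. These variables range over compact convex sets. The minimum over $s$ is
$$c_t(x,z)+\sum_\theta w_\theta U_t^\theta(z^\theta)-L\Big\|z-\sum_\theta w_\theta z^\theta\Big\|_1 .$$
Since $U_t^w$ is $L$-Lipschitz, the maximum of this expression is $u_t^w(x)$. The minimax theorem provides $s$ with $C_t(x,s)+H_t^w(s)=u_t^w(x)$. At the decision of $\pi^w$, every bracket in (11) must then attain its maximum. □

**Proof of Theorem 5.** Notation introduced here is local to this proof. Let $k=20m$ and $\Theta=\{\pm k^{-1/2}\}^k$. Let $\alpha\le1/10$ be a small absolute constant with $1/\alpha$ an integer, and let $N=k/\alpha^2$. Write $\mathcal N$ for the distribution $N(0,I/N)$ on $\mathbb R^N$. A *message* $\mu\in\{0,1\}^k$ is a vector with exactly $m$ ones.

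*Step 1: the code.* We assign $\lceil e^{4k}\rceil$ codewords in $\mathbb R^N$ to each message so that:

- (C1) $|\omega\cdot\omega'-\mathbf 1\{\omega=\omega'\}|\le1/20$ for all codewords $\omega,\omega'$.
- (C2) If $\omega$ is a uniform codeword of any fixed message, and $\zeta\sim\mathcal N$ is independent, then $\alpha\omega+\sqrt{1-\alpha^2}\,\zeta$ is within $e^{-k/2}$ of $\mathcal N$ in total variation.

Draw all codewords independently from $\mathcal N$. There are at most $e^{5k}$ of them. Each pair violates (C1) with probability at most $2e^{-c_0N}$, for an absolute $c_0>0$. For small $\alpha$, (C1) therefore holds with probability tending to one.

Let $r_\omega$ be the density, relative to $\mathcal N$, of $\alpha\omega+\sqrt{1-\alpha^2}\,\zeta$ for fixed $\omega$. Gaussian integration gives $E_\omega r_\omega=1$ and $E_\omega E_{\mathcal N}r_\omega^2=(1-\alpha^2)^{-N}\le e^{2k}$. The mixture in (C2) thus has expected chi-square divergence at most $e^{-2k}$. By Markov's inequality, this divergence is at most $e^{-k}$ for all messages, except with probability $(2/e)^k$. This implies (C2). Fix a code with both properties.

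*Step 2: records.* Given $\theta$, a random *record* $(\mu,\omega,\Gamma)$ consists of a uniform message $\mu$, a uniform codeword $\omega$ of $\mu$, and the matrix
$$\Gamma=\omega\theta^\top+W(I-\theta\theta^\top).$$
Here $W$ is an independent $N\times k$ matrix with independent $N(0,1/N)$ entries, conditioned on $\|W\|\le2$ and on $\|W^\top\omega'\|_2\le1/20$ for every codeword $\omega'$. For small $\alpha$, Gaussian tail bounds and a union bound show that the conditioning removes probability at most $e^{-k}$. Every record satisfies
$$\|\Gamma\|\le4,\qquad\|\Gamma^\top\omega-\theta\|_2\le0.1,\qquad\|\Gamma^\top\omega'\|_2\le0.1\quad(\omega'\ne\omega).\tag{12}$$

An instance consists of $\theta$ and one record $(\mu_\ell,\omega_\ell,\Gamma_\ell)$ for each label $\ell\in\{0,1\}^k$.

*Step 3: the dynamic program.* Let $\Lambda=7\sqrt N$. The decision vector has $m$ blocks. Block $j$ contains

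- a key $a_j\in[-k^{-1/2},k^{-1/2}]^k$;
- a label $\ell_j\in[0,1]^k$ and a signal $y_j\in[-4,4]^N$;
- a bet $b_j\in[0,1/m]^k$ and a gain $\gamma_j\in[-\Lambda,\Lambda]$.

We rescale this box to $Z$. The state consists of the previous decision and the latest report. A coordinate, once set, must be copied in all later decisions. Coordinates not yet set are ignored.

In period $2j-1$ the seller sets $a_j$. The system draws a uniform label $\ell$ and reports $(\ell,\Gamma_\ell a_j)$.

In period $2j$ she must set $(\ell_j,y_j)$ equal to this report, and she sets $b_j$ subject to $\|b_j\|_1\le1$. The system reports
$$\bar\gamma_j=\min_{\ell\in\{0,1\}^k}\big[\mu_\ell\cdot b_j+\omega_\ell\cdot(\Gamma_\ell a_j-y_j)+2\Lambda\|\ell_j-\ell\|_1\big].$$
In period $2j+1$ she sets $\gamma_j\le\bar\gamma_j$.

The first two terms in the bracket sum to at most $\Lambda$ in absolute value. Hence a feasible $\gamma_j$ always exists, and in feasible play $\bar\gamma_j=\mu_{\ell_j}\cdot b_j$.

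Define the cap
$$\phi(a,y,b)=\min\Big\{1,\ 0.3+\theta\cdot a,\ \min_{(\mu,\omega)}\,[0.4+\theta\cdot a-\omega\cdot y+\mu\cdot b]\Big\},$$
where $(\mu,\omega)$ ranges over all messages and their codewords. Put $\phi_j=\phi(a_j,y_j,b_j)$, $\phi_{m+1}=1$, and
$$P_j=\sum_{i<j}2^{-i}\gamma_i+2^{-j}\phi_j,\qquad j=1,\dots,m+1 .$$

The only profit is earned in period $2m+1$. It equals $\pm\Lambda$, with mean $R=\min_jP_j$. Each $c_t$ is zero on feasible decisions.

The signals are affine in the decision, and $\bar\gamma_j$ and $R$ are minima of affine functions on the box. Thus Assumption 1 holds.

*Step 4: the value functions.* Three facts follow from (12).

- (F1) $\bar\gamma_j\ge\phi_j-1/2$ on the whole box, because $\omega_\ell\cdot\Gamma_\ell a\ge\theta\cdot a-0.1$ for every $\ell$.
- (F2) If $y=\Gamma a$ for a record $(\mu,\omega,\Gamma)$, the maximum of $\phi$ over feasible bets is $\bar\phi(a)=\min\{1,0.3+\theta\cdot a\}$. Indeed, at $b=\mu/m$ the term for $\omega$ is at least $1.3$, and every other codeword's term is at least $0.3+\theta\cdot a$.
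- (F3) If $y=\Gamma a$ and $\theta\cdot a\ge-0.1$, then $\phi\ge0.2$ for every bet, because $\mu'\cdot b\ge0$ for every message $\mu'$.

We have $V_{2m+1}=R$. We claim that, on the whole box and for $j\le m$,
$$V_{2j}=\min_{i\le j}P_i,\qquad V_{2j-1}=\min\Big\{\min_{i<j}P_i,\ \sum_{i<j}2^{-i}\gamma_i+2^{-j}\bar\phi(a_j)\Big\}.$$

Proceed backward. In period $2j+1$ it is optimal to take $\gamma_j=\min\{\bar\gamma_j,\Lambda\}$ and, if $j<m$, $a_{j+1}=\theta$. The last term of $V_{2j+1}$ is then $\sum_{i\le j}2^{-i}\gamma_i+2^{-j-1}$, which is at least $P_j$ by (F1). This gives $V_{2j}$, and (F2) gives $V_{2j-1}$.

These functions are concave and depend on $\theta$ but not on the records. We take them as candidate $\theta$, so $\varepsilon^*=0$. The optimal profit is $1/2$.

The candidates and reports have bounds and Lipschitz constants polynomial in $m$. A change in the state moves the feasible set by no more than that change. With Lemma 1, this gives Assumption 2.

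*Step 5: indistinguishability.* Draw $\theta$ uniformly, and draw the records independently given $\theta$. Run the algorithm for $K$ seasons, and then run its output policy for one more.

We couple this process with a reference process that does not involve $\theta$. In each block of the reference process, the label is uniform and the signal is $\|a_j\|_2\zeta$, with a fresh $\zeta\sim\mathcal N$. The reported gain is $\mu\cdot b_j$, for a fresh uniform message $\mu$ independent of the signal. The final profit is $\pm\Lambda$, with mean $R_0=\sum_{i\le m}2^{-i}\gamma_i$.

Declare failure at the first of the following events.

1. *A label repeats.* This has total probability at most $(K+1)^2m^22^{-k}$. Until then, each record used is independent of the past given $\theta$.

2. *A key has $|\theta\cdot a_j|>\alpha\|a_j\|_2$.* The reference keys are independent of $\theta$. By Hoeffding's inequality, this has probability at most $2e^{-\alpha^2k/2}$ per block.

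3. *The pairs $(\mu,y_j)$ differ between the processes.* The case $a_j=0$ is trivial. Otherwise let $r=\theta\cdot a_j/\|a_j\|_2$, so that $|r|\le\alpha$. Without the conditioning on $W$, the normalized true signal is distributed as $r\omega+\sqrt{1-r^2}\,\zeta$. This is the vector in (C2) passed through the channel $y\mapsto(r/\alpha)y+\sqrt{1-r^2/\alpha^2}\,\zeta'$, with independent $\zeta'\sim\mathcal N$. The channel preserves $\mathcal N$. A maximal coupling therefore fails with probability at most $e^{-k/2}+e^{-k}$ per block.

4. *A bet has $\mu\cdot b_j>0.1$.* In the reference process, $\mu$ is independent of $b_j$, and $\mu\cdot b_j$ has conditional mean at most $0.05$. Hoeffding's inequality for sampling without replacement bounds the probability by $e^{-m/200}$ per block.

5. *The final profits differ.* If no failure has occurred, then $\gamma_i\le0.1$ for all $i$, and $\phi_j\ge0.2$ by (F3). Hence $R_0\le R\le R_0+2^{-m-1}$. The profits can be coupled to differ with probability at most $2^{-m}$ per season.

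For a sufficiently small $c>0$, large $m$ and $K\le e^{cm}$, the total failure probability is at most $e^{-2cm}$. Without failure, the last season has $R\le0.1+2^{-m-1}\le1/8$.

Since $R\le P_1\le1/2$ always, a policy with $J>1/4$ must have $R>1/8$ with probability at least $1/3$. The output policy therefore has $J>1/4$ with probability at most $3e^{-2cm}\le e^{-cm}$. This bound holds on average over the instances, so it holds for one of them. □

## References

Belomestny, D. 2026. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

Bubeck, S., R. Eldan, Y. T. Lee. 2021. Kernel-based methods for bandit convex optimization. *J. ACM* 68(4).

Cesa-Bianchi, N., G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Cheung, W. C., D. Simchi-Levi. 2019. Sampling-based approximation schemes for capacitated stochastic inventory control models. *Math. Oper. Res.* 44(2).

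de Farias, D. P., B. Van Roy. 2004. On constraint sampling in the linear programming approach to approximate dynamic programming. *Math. Oper. Res.* 29(3).

Dunagan, J., S. Vempala. 2004. Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68(2).

Flaxman, A. D., A. T. Kalai, H. B. McMahan. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. *Proc. SODA*.

Foster, D. J., A. Krishnamurthy, D. Simchi-Levi, Y. Xu. 2022. Offline reinforcement learning: Fundamental barriers for value function approximation. *Proc. COLT*.

Jiang, N., A. Krishnamurthy, A. Agarwal, J. Langford, R. E. Schapire. 2017. Contextual decision processes with low Bellman rank are PAC-learnable. *Proc. ICML*.

Krishnamurthy, A., A. Agarwal, J. Langford. 2016. PAC reinforcement learning with rich observations. *Proc. NeurIPS*.

Lattimore, T., A. György. 2021. Improved regret for zeroth-order stochastic convex bandits. *Proc. COLT*.

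Leclère, V. 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Leclère, V., P. Carpentier, J.-P. Chancelier, A. Lenoir, F. Pacaud. 2020. Exact converging bounds for stochastic dual dynamic programming via Fenchel duality. *SIAM J. Optim.* 30(2).

Levi, R., R. O. Roundy, D. B. Shmoys. 2007. Provably near-optimal sampling-based policies for stochastic inventory control models. *Math. Oper. Res.* 32(4).

Mhammedi, Z., D. J. Foster, A. Rakhlin. 2024. The power of resets in online reinforcement learning. *Proc. NeurIPS*.

Munos, R., C. Szepesvári. 2008. Finite-time bounds for fitted value iteration. *J. Mach. Learn. Res.* 9.

Qin, H., D. Simchi-Levi, L. Wang. 2022. Data-driven approximation schemes for joint pricing and inventory control models. *Management Sci.* 68(9).

Qin, H., D. Simchi-Levi, R. Zhu. 2026. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

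Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Singh, S. P., R. C. Yee. 1994. An upper bound on the loss from approximate optimal-value functions. *Machine Learning* 16.

Swamy, C., D. B. Shmoys. 2005. Sampling-based approximation algorithms for multi-stage stochastic optimization. *Proc. FOCS*.

Truong, V.-A., R. O. Roundy. Data-driven approximation for joint pricing and inventory-control. Manuscript, Cornell University.

Wang, Y., R. Wang, S. M. Kakade. 2021. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *Proc. NeurIPS*.

Weisz, G., P. Amortila, C. Szepesvári. 2021. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *Proc. ALT*.

Wyner, A. D. 1975. The wire-tap channel. *Bell System Tech. J.* 54(8).
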